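# Matching Bounds on the Partition Function from a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graphical model is a convex combination of tractable models, a greedy matching of their densities of states bounds its partition function from above. Ermon, Gomes, Sabharwal and Selman proved that this bound is never worse than the one given by convexity of the log-partition function. Their proof combines two separate results: a rearrangement inequality for several sequences and the generalized Hölder inequality. We give a short, self-contained proof that needs neither. The theorem is immediate when geometric means are replaced by minima, and one change of variables shows that a geometric mean is an integral of minima. The argument covers any number of components, arbitrary convex weights and hard constraints. It also determines exactly when the improvement is strict.

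## 1 Introduction

The density of states of a graphical model records how many configurations have each energy. It is hard to compute in general, but Ermon et al. [1] showed how to obtain it on trees by message passing. They then decomposed a general model into tractable components, following Wainwright et al. [2], and matched the configurations of the components greedily by energy. Their main result (Theorem 5 of [1], together with Theorem 4 and Proposition 1, on which its statement depends) says that this matching has maximum weight, and that its weight lies between the partition function and the convexity bound of [2].

The known proof has two independent halves. Optimality of the greedy matching is the rearrangement inequality of Ruderman [3] and Lorentz [4]. It is usually proved by exchanges and induction [1, 5] or by a layer-cake integral [6]; see [7] for a survey. The comparison with the convexity bound is the generalized Hölder inequality, which [1] quotes and which is usually derived from the weighted arithmetic-geometric mean (AM-GM) inequality [8].

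In this paper we obtain both halves at once, by proving them for the minimum and integrating. The ingredients have a history. For two components, our integral identity is the one that expresses Hellinger integrals as mixtures of Bayes errors [9, 10]. In general it is a radial form of the layer-cake formula, and similar mixtures of minima occur in extreme value theory [11]. The rearrangement inequality for minima is also known [5], and bounding a sum of minima by a minimum of sums is the key step in Theorem 3 of [1], a different result. Our contribution is to combine these ideas into one argument for the whole theorem. We are not aware of an earlier proof along these lines.

## 2 Problem definition and setup

Let $\mathcal X=\{1,\dots,D\}$ be the set of configurations of a discrete graphical model with potential functions $\phi$. Under a parameter $\Theta$, configuration $x$ has *energy* $\Theta\cdot\phi(x)$, and the *partition function* is $Z(\Theta)=\sum_x\exp(\Theta\cdot\phi(x))$. The configurations of energy $E$ form a *bucket*, whose size $n(E,\Theta)$ is the *density of states*.

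Fix a convex decomposition $\Theta^*=\sum_{i=1}^n\gamma_i\Theta_i$, with $\sum_i\gamma_i=1$. Components of weight zero affect none of the bounds, and with a single component all the bounds are exact. We therefore take $n\ge2$ and all $\gamma_i>0$. Write

$$y_i(x)=\exp(\Theta_i\cdot\phi(x)),\qquad Z_i=\sum_x y_i(x),\qquad G(z)=\prod_{i=1}^n z_i^{\gamma_i}.$$

We use only that $y_i(x)\ge0$, so hard constraints (energy $-\infty$) are allowed, and the components need not be trees.

A *matching* is a tuple $\sigma=(\sigma_1,\dots,\sigma_n)$ of permutations of $\mathcal X$. Its $k$-th *hyper-edge* carries the vector $y^\sigma(k)=\big(y_1(\sigma_1(k)),\dots,y_n(\sigma_n(k))\big)$, and the *weight* of the matching is

$$Z(\Theta^*,\sigma)=\sum_{k=1}^D G(y^\sigma(k)).$$

The identity matching has weight $Z(\Theta^*)$. The *sorted matching* lists the values of each $y_i$ as $y_i^\downarrow(1)\ge\dots\ge y_i^\downarrow(D)$. We denote its vectors by $y^\downarrow(k)$.

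## 3 Geometric means as integrals of minima

Let $H=\{u\in\mathbb R^n:\sum_i\gamma_iu_i=0\}$, equipped with $(n-1)$-dimensional Lebesgue measure. For $u\in H$ define the rescaled minimum

$$m_u(z)=\min_i\, e^{u_i}z_i .$$

**Lemma 1.** *There is a constant $0<\kappa<\infty$ such that $\int_H m_u(z)\,\mathrm du=\kappa\,G(z)$ for all $z\in[0,\infty)^n$.*

*Proof.* Put $\kappa=\int_H\exp(\min_i u_i)\,\mathrm du>0$. Every unit vector in $H$ has a negative coordinate, so by compactness $\min_iu_i\le-\varepsilon\|u\|$ on $H$ for some $\varepsilon>0$. Thus $\kappa$ is finite.

If some $z_i=0$, both sides vanish. Otherwise $z_i=G(z)e^{v_i}$ with $v\in H$, so $m_u(z)=G(z)\exp(\min_i(u_i+v_i))$. Translating the variable of integration by $v$ gives the claim. $\square$

For two equal weights, the lemma amounts to $\int_{\mathbb R}\min(ae^s,be^{-s})\,\mathrm ds=2\sqrt{ab}$.

## 4 Bounds on the partition function using minima

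### 4.1 Upper bound

Algorithm 1 is the greedy procedure of [1], written so that it accumulates the bound directly.

---

**Algorithm 1** Greedy matching of the densities of states [1].

1. Set $U\leftarrow0$.
2. While non-empty buckets remain:
   - for each $i$, let $E_i$ be the largest energy with $n(E_i,\Theta_i)>0$;
   - set $c\leftarrow\min_i n(E_i,\Theta_i)$ and $U\leftarrow U+c\exp(\sum_i\gamma_iE_i)$;
   - subtract $c$ from each $n(E_i,\Theta_i)$.
3. Return $U$.

---

**Theorem 1** (Ermon et al. [1])**.** *For every convex decomposition of $\Theta^*$, the output $U$ of Algorithm 1 satisfies*

$$Z(\Theta^*)\;\le\;\max_\sigma Z(\Theta^*,\sigma)\;=\;U\;\le\;\prod_i Z_i^{\gamma_i}.$$

*The number of iterations is at most the total number of non-empty buckets.*

*Proof.* Each iteration empties a bucket. It also consumes the next $c$ entries of every list $y_i^\downarrow$, and these entries equal $e^{E_i}$. Hence $U=\sum_kG(y^\downarrow(k))$, the weight of the sorted matching.

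Fix a matching $\sigma$ and a point $u\in H$. Let $t_1\ge\dots\ge t_D$ be the values of $m_u$ on the hyper-edges of $\sigma$. In each component $i$, the hyper-edges giving $t_1,\dots,t_k$ use $k$ distinct configurations $x$, all with $e^{u_i}y_i(x)\ge t_k$. So $t_k\le e^{u_i}y_i^\downarrow(k)$ for every $i$, and therefore

$$t_k\;\le\;m_u(y^\downarrow(k))\;\le\;e^{u_i}y_i^\downarrow(k).$$

Summing over $k$ and then minimizing over $i$ gives

$$\sum_k m_u(y^\sigma(k))\;\le\;\sum_k m_u(y^\downarrow(k))\;\le\;m_u(Z_1,\dots,Z_n).\tag{1}$$

Integrate (1) over $H$ and divide by $\kappa$. By Lemma 1,

$$Z(\Theta^*,\sigma)\;\le\;U\;\le\;\prod_iZ_i^{\gamma_i}.$$

The left side equals $U$ for the sorted matching and $Z(\Theta^*)$ for the identity matching. $\square$

Ermon et al. also announce that the improvement is strict under a general condition. The exact condition corresponds to the classical equality case of Hölder's inequality [8], and it can be read off from (1) at a single point $u$.

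**Proposition 1.** *Suppose $C=\prod_iZ_i^{\gamma_i}>0$. Then $U=C$ if and only if the densities $n(\cdot,\Theta_i)$ are translates of one another.*

*Proof.* The densities are translates exactly when the sorted lists are proportional, that is, when the probability vectors $p_i=y_i^\downarrow/Z_i$ coincide. In that case $U=C\sum_kp_1(k)=C$.

Otherwise $\sum_k\min_ip_i(k)<1$. At the point of $H$ given by $u_i=\log(C/Z_i)$, the second inequality in (1) then reads $C\sum_k\min_ip_i(k)<C$. Both sides are continuous in $u$, so the inequality remains strict after integration. $\square$

### 4.2 Lower bound

For $n=2$, the lower bound of [1] is computed by running Algorithm 1 with $E_2$ taken to be the *smallest* remaining energy. This returns the weight $L$ of the *opposite matching*, which pairs $y_1^\downarrow(k)$ with $y_2^\downarrow(D+1-k)$. Lemma 1 handles this bound as well.

**Proposition 2** (Ermon et al. [1])**.** *For $n=2$, we have $L=\min_\sigma Z(\Theta^*,\sigma)\le Z(\Theta^*)$.*

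*Proof.* Fix $u\in H$ and $t>0$, and let $a_i$ count the configurations with $e^{u_i}y_i(x)\ge t$. Every matching has at least $\max(0,a_1+a_2-D)$ hyper-edges with $m_u\ge t$. The opposite matching has exactly that many, since it places the two sets of configurations at opposite ends of the list. Integrating over $t$ shows that it minimizes $\sum_km_u(y^\sigma(k))$. Now integrate over $u$ and apply Lemma 1. $\square$

## 5 Comparison with earlier proofs

The proof of Theorem 5 in [1] is brief because it quotes the generalized Hölder inequality. That citation contains the whole comparison. Indeed, with indicator potentials the $y_i$ are arbitrary positive vectors, and the inequality between the outer terms of Theorem 1 is Hölder's inequality itself. The table therefore lists what each route requires when nothing is quoted.

| Route | The sorted matching is maximum | $U\le\prod_iZ_i^{\gamma_i}$ |
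|---|---|---|
| Ermon et al. [1] | exchange inequality, greedy argument for $n=2$, induction on $n$ | convexity of $\exp$, weighted AM-GM, Hölder |
| Layer cake [6, 7] with [8] | integral identity, counting on level sets | convexity of $\exp$, weighted AM-GM, Hölder |
| This paper | integral identity, counting | the same identity, applied to the same line (1) |

The saving is that the second half no longer needs an argument of its own. Relative to the layer-cake route, we keep one integral identity and one counting step, and drop the convexity argument entirely. Relative to [1], we also drop the exchanges and the induction, at the price of one integral. That integral is never evaluated and plays no part in the algorithm.

## 6 Conclusions

We proved the matching bound of Ermon et al. by integrating one chain of inequalities between minima. The optimality of the greedy matching, its comparison with the convexity bound and the exact condition for strict improvement all follow from that chain. The only property of the geometric mean that is needed is Lemma 1, a consequence of translation invariance.
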